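# Prompt Portfolios of Near-Optimal Size for Every Class Imbalance in Black-Box Prompt Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt learning handles imbalanced data by maximizing AUC, which summarizes the performance of a prompt over many class ratios and error costs. However, no single prompt need be good under all of these conditions. We ask how many prompts must be kept so that their outputs, used together, come within $\epsilon$ of the best prompt for every class ratio and every bounded loss. For two classes, the ROC convex hull gives the answer $\Theta(\epsilon^{-1/2})$. For $k\ge3$ classes that argument fails, and the standard boosting argument gives $O(\epsilon^{-2})$. We prove that the answer is $\tilde\Theta(\epsilon^{-(1-1/k)})$ for every fixed $k$. The upper bound does not depend on the language model, the vocabulary, the prompt length or the data distribution. The resulting ***prompt portfolio*** can simulate every discarded prompt to total variation $\epsilon$ in every class, so it also preserves binary and multi-class AUC. Combining the outputs is essential: choosing one stored prompt for each loss can require exponentially many prompts.

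## 1 Introduction

A large language model (LLM) offered through an API can be adapted to a classification task by learning a discrete prompt (Diao et al., 2022). A prompt tuned for average loss may neglect the rare classes. The mDP-DPG method (Anonymous) therefore optimizes a pairwise AUC loss, and treats several classes by averaging one-versus-rest losses.

AUC is attractive because the class proportions and error costs met in deployment are rarely known during training. Yet the ROC curves of different prompts can cross, so the prompt with the best AUC may be poor at the operating point that matters. The underlying goal is to be as good as the best prompt at *every* operating point. This requires keeping several prompts, and each must be learned, stored and queried.

For two classes, it suffices to keep prompts that approximate the ROC convex hull (Provost & Fawcett, 2001). This works because every binary loss decomposes into threshold losses. With three or more classes there is no such decomposition, and the value of a set of prompts depends on their joint distribution. One can still add prompts for as long as some loss improves by $\epsilon$. Each addition increases the second moment of the posterior by $\Omega_k(\epsilon^2)$, so $O_k(\epsilon^{-2})$ prompts suffice. We know of no better bound for $k\ge3$.

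We determine the correct exponent. Our contributions are the following.

1. Every $k$-class task has a fixed set of $O_k(\epsilon^{-(1-1/k)}\log^{10}(1/\epsilon))$ prompts that is within $\epsilon$ of the best prompt for all class proportions and all bounded losses (Theorem 1). In statistical terms, every jointly distributed family of signals has a subfamily of this size whose Le Cam deficiency to each member is at most $\epsilon$ (Corollary 1).

2. The exponent is optimal for every $k$, already for losses with $k+1$ actions (Theorem 2a).

3. Storing a near-best single prompt for each loss can require $\exp(\Omega_k(\epsilon^{-(k-1)/2}))$ prompts (Theorem 2b).

## 2 Related Works

**Black-Box Prompt Learning.** Diao et al. (2022) and mDP-DPG optimize a prompt distribution for one objective by policy gradient. Hou et al. (2023) combine several prompts by boosting, also for one objective. We study the number of prompts needed for all objectives at once.

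**ROC Analysis and Comparison of Experiments.** For $k=2$, the rate $\Theta(\epsilon^{-1/2})$ follows from the ROC convex hull and polygonal approximation of planar convex sets. Blackwell (1953) and Le Cam (1964) compare signals across all decision problems. With three or more states, the Blackwell order is not a lattice (Bertschinger & Rauh, 2014), so there is no canonical counterpart of the hull. De Oliveira et al. (2021) study aggregation under worst-case correlation. In our setting the correlation is arbitrary but fixed.

**Omniprediction.** An omnipredictor competes with a hypothesis class under many losses (Gopalan et al., 2022). Okoroafor et al. (2025) use polynomially many hypotheses for binary labels. Gibbs & Tibshirani (2025) combine $O(1/\epsilon)$ base predictors for binary proper losses. Hu et al. (2026) give multi-class algorithms with horizon about $\epsilon^{-(k+1)}$. These works focus on sample complexity. We bound the number of distinct hypotheses on which an omnipredictor must depend.

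**Proof Techniques.** Splitting a martingale step into a small part and a rare part is in the spirit of Davis (1970). Lemma 2 uses lift zonoids (Koshevoy & Mosler, 1998) and a potential modeled on the universal barrier (Nesterov & Nemirovskii, 1994). Lemma 3 is a bound of eluder type (Russo & Van Roy, 2013), proved with the determinant argument for barycentric spanners (Awerbuch & Kleinberg, 2008). Theorem 2b adapts the classical packing of convex functions (Bronshtein, 1976).

## 3 Methodology

Section 3.1 states the problem in terms of posteriors. Section 3.2 splits the information in a prompt into two parts, and Section 3.3 gives a selection rule that controls both.

**Notations.** Let $\mathbf S$ be an input and $y\in[k]$ its label, with $k\ge2$ and class-conditional laws $\mathcal D_1,\dots,\mathcal D_k$. For a prompt $\mathbf T$ in a family $\mathcal T$, the LLM returns $h_{\mathbf T}=h([\mathbf T,\mathbf S])$. We assume only that each $h_{\mathbf T}$ takes finitely many values. Any decoding randomness is included in $\mathbf S$. We write $\Delta\subset\mathbb R^k$ for the probability simplex, $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $k$.

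### 3.1 Problem Statement

**Universal Portfolios.** A *portfolio* is a finite set $\mathcal P\subset\mathcal T$, with output $h_{\mathcal P}=(h_{\mathbf T})_{\mathbf T\in\mathcal P}$. An *operating condition* consists of class proportions $\pi\in\Delta$ and a loss $\ell:\mathcal A\times[k]\to[0,1]$ on a finite action set. The risk of $\mathcal P$ is

$$\mathcal L_{\pi,\ell}(\mathcal P)=\min_\phi\sum_y\pi_y\,\mathbb E_{\mathcal D_y}\,\ell(\phi(h_{\mathcal P}),y),$$

where $\phi$ maps outputs to actions. We identify $\mathbf T$ with $\{\mathbf T\}$. A portfolio is **$\epsilon$-universal** if

$$\mathcal L_{\pi,\ell}(\mathcal P)\le\mathcal L_{\pi,\ell}(\mathbf T)+\epsilon\qquad\text{for all }\mathbf T,\pi,\ell. \tag{1}$$

**Posterior Form.** From now on, give $y$ the uniform prior. Let $X_{\mathcal P}\in\Delta$ be its posterior given $h_{\mathcal P}$, and put $V_G(\mathcal P)=\mathbb E\,G(X_{\mathcal P})$. Let $\mathcal G$ consist of all maxima of finitely many linear functions $\langle a,\cdot\rangle$ with $|a|\le1$. These functions are convex, positively homogeneous and 1-Lipschitz on $\mathbb R^k$.

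The function $G(x)=-\min_a\sum_y\pi_y\ell(a,y)x_y$ lies in $\mathcal G$ and satisfies $\mathcal L_{\pi,\ell}=-kV_G$. Thus (1) follows from

$$V_G(\mathbf T)\le V_G(\mathcal P)+\epsilon/k\qquad\text{for all }\mathbf T\in\mathcal T,\ G\in\mathcal G. \tag{2}$$

### 3.2 Split a Prompt with a Stopped Reading

Let $\mathcal F$ be a finite $\sigma$-field describing our current information. A *partial reading* of $\mathbf T$ is a finite-valued variable $U$ generated from the atom of $\mathcal F$, the output $h_{\mathbf T}$ and fresh independent randomness. Put $\mathcal F'=\mathcal F\vee\sigma(U)$ and $\mathcal F''=\mathcal F'\vee\sigma(h_{\mathbf T})$. The posteriors $X,X',X''$ given $\mathcal F,\mathcal F',\mathcal F''$ form a martingale. The last of them is also the posterior given $\mathcal F\vee\sigma(h_{\mathbf T})$.

We read a prompt until the posterior reaches the boundary of a trust region.

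**Lemma 1** (Stopped reading, Proof in Appendix A). *Let $K\subset\mathbb R^k$ be an $\mathcal F$-measurable compact convex set with $0$ in its interior. Every prompt has a partial reading such that $X'-X\in K$, and $X''=X'$ unless $X'-X\in\partial K$.*

Fix one such reading for each $(\mathcal F,K,\mathbf T)$, and define

$$p_{\mathbf T}=\mathbb P(X'-X\in\partial K),\qquad J_{\mathbf T}(G)=\mathbb E[G(X'')-G(X')].$$

In general, consider a finite-valued martingale step $X'=\mathbb E[X''\mid\mathcal F']$ in $\Delta$. Suppose that $X''=X'$ outside an event of $\mathcal F'$ with probability at most $w$. We then call the functional $J(G)=\mathbb E[G(X'')-G(X')]$ a *spread of mass at most $w$*. In particular, $J_{\mathbf T}$ has mass at most $p_{\mathbf T}$.

### 3.3 Select Prompts with Two Tests

Algorithm 1 adds a prompt if it reaches the boundary too often, or if its spread is not controlled by earlier spreads. It runs in phases and resets the trust region at the start of each phase. We will show that, on nearly every sample path, some phase ends with a trust region that is small compared with the later movement of the posterior.

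Fix $\gamma\in(0,1/4]$ and set

$$L=\log(1/\gamma),\qquad w=\gamma^{k-1},\qquad\rho=\gamma^k.$$

The number of phases $R\lesssim L^2$ comes from Lemma 2, and the constant $a_k$ comes from Lemma 3.

---

**Algorithm 1** One stage of portfolio selection

---

**Input:** Portfolio $\mathcal P$, scale $\gamma$

**Initialization:** $\mathcal P^+=\mathcal P$, $\mathcal F=\sigma(h_{\mathcal P})$, and an empty list $\mathcal J$

1. **for** $r=1,\dots,R$ **do**
2. &emsp;$K\leftarrow\rho\mathbb B$
3. &emsp;**while** some $\mathbf T\in\mathcal T$ passes test (i) or (ii) **do**
4. &emsp;&emsp;(i) $p_{\mathbf T}>w$
5. &emsp;&emsp;(ii) $p_{\mathbf T}\le w$, and $J_{\mathbf T}(G)>a_kL\big(\sum_{J\in\mathcal J}J(G)+\gamma w\big)$ for some $G\in\mathcal G$
6. &emsp;&emsp;In case (i), set $K\leftarrow\operatorname{conv}(K\cup\{\pm2(X'-X)\})$
7. &emsp;&emsp;In case (ii), append $J_{\mathbf T}$ to $\mathcal J$
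8. &emsp;&emsp;Add $\mathbf T$ to $\mathcal P^+$, and advance $\mathcal F$ to $\mathcal F'$ and then to $\mathcal F''$
9. &emsp;**end while**
10. **end for**

**Output:** $\mathcal P^+$

---

The set $K$ is random, but the tests involve only probabilities and expectations. Hence the selected prompts and the phase boundaries are deterministic.

## 4 Size Analysis

We first state two facts about martingales in the simplex, then combine them into a guarantee for one stage.

Let $X_0,\dots,X_N$ be a $\Delta$-valued martingale for finite $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_N$. On each atom of $\mathcal F_t$, define the symmetric convex body

$$Z_t=\{\mathbb E[cX_N\mid\mathcal F_t]:\ c\text{ a random variable with }|c|\le1\}+\rho\mathbb B.$$

Given deterministic times $0=t_0\le\dots\le t_R=N$, call phase $r$ *calm* if $X_s-X_{t_r}\in\frac14Z_{t_r}$ for all $t_{r-1}\le s\le t_r$. This event belongs to $\mathcal F_{t_r}$.

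**Lemma 2** (Calm phases, Proof in Appendix B.1). *Let $\rho\in(0,1/2]$.*

*(a) Let $G\in\mathcal G$, and let $\langle a,\cdot\rangle$ be a piece of $G$ attaining the maximum at $X_t$. For all $z\in Z_t$,*

$$G(X_t+z)-G(X_t)-\langle a,z\rangle\le2\,\mathbb E[G(X_N)-G(X_t)\mid\mathcal F_t]+2\rho.$$

*(b) There is $R\lesssim\log^2(1/\rho)$, depending only on $k$ and $\rho$, such that some phase is calm with probability at least $1-\rho$.*

**Lemma 3** (Few spreads are new, Proof in Appendix B.2). *There is a constant $a_k\ge1$ with the following property. Suppose that spreads $J_1,\dots,J_n$ of mass at most $w$ and functions $G_1,\dots,G_n\in\mathcal G$ satisfy*

$$J_t(G_t)>a_kL\Big(\sum_{s<t}J_s(G_t)+\gamma w\Big)\qquad\text{for every }t. \tag{3}$$

*Then $n\lesssim L^2\gamma^{-(k-1)}$.*

**Lemma 4** (Progress of one stage, Proof in Appendix B.3). *Algorithm 1 stops after adding $\lesssim L^3\gamma^{-(k-1)}$ prompts. There is $1\le\Lambda\lesssim L^3$, depending only on $k$ and $\gamma$, such that for all $\mathbf T\in\mathcal T$ and $G\in\mathcal G$,*

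$$V_G(\mathbf T)-V_G(\mathcal P)\le\Lambda\big(V_G(\mathcal P^+)-V_G(\mathcal P)+\gamma^k\big). \tag{4}$$

**Remark 1.** Up to logarithms, test (i) uses $1/w$ prompts and leaves an exceptional mass $w$. Test (ii) uses $\gamma^{-(k-1)}$ prompts and reduces the error on that mass to $\gamma w$. Balancing the two counts with $\gamma w=\epsilon$ gives the exponent $1-1/k$. Inequality (4) holds for all prompts and losses simultaneously, so no union bound over $\mathcal T$ is needed.

### 4.1 Size Results

**Theorem 1** (Small universal portfolios, Proof in Appendix B.4). *For every $k\ge2$ there is a constant $C_k$ such that every $k$-class task and every $\epsilon\in(0,1/2]$ admit an $\epsilon$-universal portfolio with*

$$|\mathcal P|\le C_k\,\epsilon^{-(1-1/k)}\log^{10}(1/\epsilon).$$

**Corollary 1** (Simulation and AUC, Proof in Appendix B.5). *Let $\mathcal P$ be $\epsilon$-universal. For every $\mathbf T\in\mathcal T$, some randomized function of $h_{\mathcal P}$ has a law within total variation $\epsilon$ of that of $h_{\mathbf T}$ under every $\mathcal D_y$. It reproduces each one-versus-one or one-versus-rest AUC of $\mathbf T$ within $2\epsilon$, and the volume under its ROC surface within $k\epsilon$.*

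**Theorem 2** (Lower bounds, Proof in Appendix B.6). *Fix $k\ge2$ and let $\epsilon$ be sufficiently small.*

*(a) For some task, every $\epsilon$-universal portfolio has $\gtrsim\epsilon^{-(1-1/k)}$ prompts. This holds even if (1) is required only for uniform $\pi$ and losses with $k+1$ actions.*

*(b) For some task, every set that contains an $\epsilon$-optimal single prompt for each operating condition has $\exp(\Omega_k(\epsilon^{-(k-1)/2}))$ prompts.*

**Remark 2.** The posterior $X_{\mathcal P}$ is a deterministic, calibrated omnipredictor, since the optimal action under each $(\pi,\ell)$ depends only on it. Theorem 1 cannot be obtained by enforcing $\epsilon$-multiaccuracy, the usual route to omniprediction. If $y$ is the majority of $n$ independent signs, a predictor that ignores one sign has residual correlation $\Theta(n^{-1/2})$ with that sign. Multiaccuracy can therefore require $\Omega(\epsilon^{-2})$ hypotheses.

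**Remark 3.** The output of any cascade or prompt distribution supported on $\mathcal P$ is a randomized function of $h_{\mathcal P}$. Theorem 2a therefore also bounds the number of distinct prompts that such methods need.

## 5 Conclusion

For $k$ classes, $\tilde\Theta(\epsilon^{-(1-1/k)})$ prompts are necessary and sufficient in the worst case to match the best prompt under every imbalance ratio and bounded loss. The result concerns the population distribution. Algorithm 1 uses exact posteriors and searches over all prompts, and we make no claim about its sample or time complexity. The logarithmic gap for $k\ge3$ remains open, as does the best dependence on $k$; our constants grow faster than exponentially in $k$.

## References

Anonymous. Dual variance reduction with momentum for imbalanced black-box discrete prompt learning. Manuscript.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

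N. Bertschinger and J. Rauh. The Blackwell relation defines no lattice. *ISIT*, 2014.

D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 1970.

H. de Oliveira, Y. Ishii and X. Lin. Robust aggregation of correlated information. arXiv:2106.00088, 2021.

S. Diao et al. Black-box prompt learning for pre-trained language models. arXiv:2201.08531, 2022.

I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

B. Hou et al. PromptBoosting: Black-box text classification with ten forward passes. *ICML*, 2023.

L. Hu, K. Tian and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

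G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 1998.

L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

P. Okoroafor, R. Kleinberg and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

F. Provost and T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 2001.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

# Appendix

## A Proofs for Section 3.2

*Proof of Lemma 1.* Work on one atom of $\mathcal F$. Let $q$ be the conditional law of $h_{\mathbf T}$, and let $x_o$ be the posterior after observing $h_{\mathbf T}=o$. For a probability vector $p$ on the support of $q$, put $\beta(p)=\sum_op_ox_o-X$.

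The set $\{p:\beta(p)\in K\}$ is compact and convex, and it contains $q$. Hence $q=\sum_i\alpha_ip^{(i)}$ is a finite convex combination of its extreme points. An extreme point with $\beta(p)$ in the interior of $K$ must be a point mass, since otherwise we could shift a little mass between two outcomes in either direction.

Define $U$ by $\mathbb P(U=i\mid h_{\mathbf T}=o)=\alpha_ip^{(i)}_o/q_o$. Given $U=i$, the law of $h_{\mathbf T}$ is $p^{(i)}$, so $X'-X=\beta(p^{(i)})\in K$. If this point is interior, then $U$ determines $h_{\mathbf T}$ and $X''=X'$. $\square$

## B Proofs for Section 4

### B.1 Proof of Lemma 2

*Proof.* (a) The function $g=G-\langle a,\cdot\rangle$ is nonnegative, convex, positively homogeneous and 2-Lipschitz, and $g(X_t)=0$. The left side of (a) equals $g(X_t+z)$. Write $z=\mathbb E[cX_N\mid\mathcal F_t]+\rho b$ with $|c|\le1$ and $b\in\mathbb B$. Since $0\le1+c\le2$,

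$$g(X_t+z)\le\mathbb E[(1+c)g(X_N)\mid\mathcal F_t]+2\rho\le2\,\mathbb E[g(X_N)\mid\mathcal F_t]+2\rho.$$

Finally, $\mathbb E[g(X_N)\mid\mathcal F_t]=\mathbb E[G(X_N)-G(X_t)\mid\mathcal F_t]$.

(b) **A potential.** The support function of $Z_t$ is the norm

$$n_t(u)=\mathbb E\big[\,|\langle u,X_N\rangle|\ \big|\ \mathcal F_t\big]+\rho|u|.$$

Define

$$H_t(u)=n_t(u)+\tfrac12\langle u,X_t\rangle,\qquad\Phi_t=\log\int_{\mathbb R^k}e^{-H_t(u)}du,\qquad f_t=e^{-H_t-\Phi_t}.$$

We have $\frac12n_t\le H_t\le\frac32n_t$, and therefore $\frac\rho2|u|\le H_t(u)\le3|u|$. Thus $\Phi_t$ stays in a fixed interval of length $k\log(6/\rho)$.

For a stopping time $\sigma$ with $t\le\sigma\le N$,

$$\mathrm{KL}(f_t\|f_\sigma)=\Phi_\sigma-\Phi_t+\int f_t\,(H_\sigma-H_t).$$

For each $u$, the process $H_t(u)$ is a martingale. Hence

$$\mathbb E[\mathrm{KL}(f_t\|f_\sigma)\mid\mathcal F_t]=\mathbb E[\Phi_\sigma-\Phi_t\mid\mathcal F_t]. \tag{5}$$

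In particular, $\Phi$ is a submartingale.

**A large move changes the density.** Suppose $v=X_s-X_t\notin\frac14Z_t$, with $s,t$ in either order. Let $u_0$ maximize $\langle u,v\rangle$ over the polar body $Z^\circ=\{n_t\le1\}$. The maximum exceeds $1/4$. On $A=\frac34u_0+\frac14Z^\circ\subset Z^\circ$ we therefore have $\langle u,v\rangle>1/8$. In particular, $A$ and $-A$ are disjoint.

The ratio $q=f_s/f_t$ satisfies $q(-u)/q(u)=e^{\langle u,v\rangle}\ge e^{1/8}$ on $A$. Considering the cases $q(-u)\le1$ and $q(-u)>1$ gives

$$|q(u)-1|+|q(-u)-1|\ge1-e^{-1/8}\qquad(u\in A).$$

Since $\int e^{-n_t/2}=2^kk!\operatorname{vol}(Z^\circ)$, we have $f_t\ge e^{-3/2}/(2^kk!\operatorname{vol}(Z^\circ))$ on $Z^\circ$. Also $\operatorname{vol}(A)=4^{-k}\operatorname{vol}(Z^\circ)$. Integrating over $A\cup(-A)$ yields

$$\|f_s-f_t\|_1\ge c_k:=(1-e^{-1/8})\,e^{-3/2}\,8^{-k}/k!.$$

**Counting phases.** If phase $r$ is not calm, the triangle inequality gives a time $s\in[t_{r-1},t_r]$ with $\|f_s-f_{t_{r-1}}\|_1\ge c_k/2$. Let $\sigma$ be the first time in the phase with this property, or $t_r$ if there is none. Pinsker's inequality, (5) and the submartingale property give

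$$\mathbb P(r\text{ is not calm}\mid\mathcal F_{t_{r-1}})\le8c_k^{-2}\,\mathbb E[\Phi_{t_r}-\Phi_{t_{r-1}}\mid\mathcal F_{t_{r-1}}].$$

Conditionally on any $\mathcal F_{t_r}$, the expected number of later phases that are not calm is thus at most $Q=8c_k^{-2}k\log(6/\rho)$. By Markov's inequality, the next $\lceil2Q\rceil$ phases all fail to be calm with conditional probability at most $1/2$. Take $R=\lceil2Q\rceil\lceil\log_2(1/\rho)\rceil$. $\square$

### B.2 Proof of Lemma 3

*Proof.* Define the second difference

$$\delta_G(x,v)=G(x+v)+G(x-v)-2G(x).$$

It is nonnegative and 4-Lipschitz in $x$. As a function of $v$, it is even, convex and at most $2|v|$.

**Step 1: reduction to second differences.** We claim that every spread $J$ of mass at most $w$ has an associated measure $\lambda$ on $\Delta\times\mathbb B$, of total mass at most $2kL$, such that for all $G\in\mathcal G$,

$$\int\delta_G(x,v)\,d\lambda\lesssim\frac{J(G)}w\lesssim\int\delta_G\Big(x,\frac v{2k}\Big)d\lambda+\gamma. \tag{6}$$

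A finitely supported law on $\Delta$ is a mixture of laws with the same mean and at most $k$ support points. This is because fixing the mean imposes $k$ linear equations on the nonnegative weights. Each such law is reached from its mean by at most $k-1$ two-point splits, separating one support point at a time. Therefore $J/w$ is a nonnegative combination, with total weight at most $k$, of gaps

$$j(G)=(1-s)G(x_0)+sG(x_1)-G(x_s),\qquad x_t:=x_0+t(x_1-x_0),$$

where $x_0,x_1\in\Delta$ and $s\in(0,1)$. It suffices to treat one such gap with a measure of mass at most $2L$.

Let $\mu$ be the second derivative of $t\mapsto G(x_t)$ on $(0,1)$. It is a nonnegative measure of mass at most $2\sqrt2<3$. Put

$$\Gamma(t)=\min\{t(1-s),\,s(1-t)\},\qquad m(t)=\min\{t,1-t\}.$$

Then $\Gamma\le m$ and $j(G)=\int\Gamma\,d\mu$. Let $\lambda$ be the image of $\Gamma(t)m(t)^{-2}dt$, restricted to $\{m\ge\gamma/2\}$, under the map $t\mapsto(x_t,\frac12m(t)(x_1-x_0))$. Its mass is at most $\int_{m\ge\gamma/2}dt/m(t)=2L$.

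For $\theta\in(0,1]$, Fubini's theorem gives $\int\delta_G(x,\theta v)\,d\lambda=\int\Psi_\theta\,d\mu$, where

$$\Psi_\theta(t')=\int_{m(t)\ge\gamma/2}\frac{\Gamma(t)}{m(t)^2}\Big(\frac{\theta m(t)}2-|t-t'|\Big)_+dt.$$

Every nonnegative concave function $\psi$ on $[0,1]$ satisfies $|\psi(t')-\psi(t)|\le\psi(t)|t-t'|/m(t)$. Applying this to $\Gamma$ and $m$ gives two estimates.

- Where the integrand is nonzero, both $\Gamma(t')/\Gamma(t)$ and $m(t')/m(t)$ lie in $[1/2,3/2]$, and $|t-t'|\le m(t')$. Hence $\Psi_1\le3\Gamma$.
- Suppose $m(t')\ge\gamma$ and $|t-t'|\le\theta m(t')/8$. Then both $\Gamma(t)/\Gamma(t')$ and $m(t)/m(t')$ lie in $[7/8,9/8]$, and the positive part is at least $\theta m(t')/4$. Hence $\Psi_\theta(t')\gtrsim\theta^2\Gamma(t')$ whenever $m(t')\ge\gamma$.

The region $\{m<\gamma\}$ contributes at most $3\gamma$ to $\int\Gamma\,d\mu$. Taking $\theta=1/(2k)$ proves (6).

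**Step 2: local bases.** Let $\lambda_t$ be the measure associated with $J_t$. Partition $\Delta$ into $M\lesssim\gamma^{-(k-1)}$ cells $Q$ of diameter at most $\gamma$, and choose $x_Q\in Q$. Use the mass levels $b=\gamma^k,2\gamma^k,4\gamma^k,\dots$, up to the first one exceeding $2kL$. There are $\lesssim L$ levels. Put

$$\beta_t(Q,G)=\sum_{s<t}\int_{x\in Q}\delta_G(x,v)\,d\lambda_s.$$

For every pair $(Q,b)$ we maintain a basis $v_1,\dots,v_k\in\mathbb B$ of $\mathbb R^k$. Before step $t$, it satisfies

$$\delta_G(x_Q,v_i)\le\beta_t(Q,G)/b+4\gamma\qquad\text{for all }i\text{ and all }G\in\mathcal G. \tag{7}$$

Initially $v_i=\gamma e_i$. Call a vector *long* for $(Q,b)$ if one of its coordinates in this basis exceeds 2 in absolute value.

At step $t$, we update the basis if $\lambda_t\{x\in Q,\ v\text{ long}\}\ge kb$. In that case, for some $i$, the set on which $x\in Q$ and the $i$-th coordinate of $v$ exceeds 2 in absolute value has mass at least $b$. Replace $v_i$ by the average of $\pm v$ over this set, choosing each sign to make the $i$-th coordinate positive. Evenness, Jensen's inequality and the Lipschitz bound in $x$ give (7) for step $t+1$.

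An update at least doubles the absolute determinant of the basis. This determinant starts at $\gamma^k$ and never exceeds 1. Thus each pair is updated $\lesssim L$ times, and there are $\lesssim ML^2$ updates in total.

**Step 3: every step causes an update.** Suppose that step $t$ causes none. If $x\in Q$ and $v$ is not long for $(Q,b)$, then $v/(2k)\in\operatorname{conv}\{\pm v_1,\dots,\pm v_k\}$. By (7),

$$\delta_G\big(x,v/(2k)\big)\le\beta_t(Q,G)/b+8\gamma.$$

Within $Q$, assign each $(x,v)$ to the largest level at which $v$ is not long. The points assigned to $b$ have mass at most $2kb$, since either they are long at level $2b$ or $b$ is the top level. The unassigned points are long at the bottom level, so they have mass at most $k\gamma^k$. On these points we use $\delta_G\le2$. Summing over cells and levels,

$$\int\delta_G\Big(x,\frac v{2k}\Big)d\lambda_t\lesssim L\sum_Q\beta_t(Q,G)+L\gamma+M\gamma^k.$$

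Together with both inequalities in (6), this gives $J_t(G)\le a_kL(\sum_{s<t}J_s(G)+\gamma w)$ for all $G$ and a suitable $a_k$. That contradicts (3). Hence $n\lesssim ML^2$. $\square$

### B.3 Proof of Lemma 4

*Proof.* **Number of prompts.** The set $K$ is always symmetric and satisfies $\rho\mathbb B\subset K\subset3\mathbb B$. If $z\in\partial K$, then $\operatorname{conv}(K\cup\{2z\})$ contains $\frac85z+\frac15K$, which is disjoint from $K$. Each use of test (i) therefore increases $\mathbb E\log\operatorname{vol}(K)$ by at least $w\log(1+5^{-k})$.

It follows that test (i) is used $\lesssim L/w$ times per phase, and $\lesssim L^3/w$ times in all. By Lemma 3, test (ii) is used $\lesssim L^2\gamma^{-(k-1)}$ times in all.

**Progress.** Let $(\mathcal F_t,X_t)_{t\le N}$ be the filtration and posterior martingale built by the algorithm, with two steps for each selected prompt. Let phase $r$ end at time $t_r$ with trust region $K_r$. All readings are generated from $h_{\mathcal P^+}$ and independent randomness, so $X_0=X_{\mathcal P}$ and $X_N=X_{\mathcal P^+}$. Fix $\mathbf T$ and $G$, and put

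$$D=V_G(\mathcal P^+)-V_G(\mathcal P)=\mathbb E[G(X_N)-G(X_0)]\ge0.$$

In a calm phase, every increment lies in $\frac12Z_{t_r}$. The set $K_r$ is the convex hull of $\rho\mathbb B$ and some of these increments multiplied by $\pm2$. Therefore

$$K_r\subset Z_{t_r}\qquad\text{whenever phase }r\text{ is calm}. \tag{8}$$

Let $C_r\in\mathcal F_{t_r}$ be the event that $r$ is the first calm phase. Set $\tau=r$ on $C_r$, and $\tau=R$ if no phase is calm. Let $X'_r,X''_r$ come from the stopped reading of $\mathbf T$ for $(\mathcal F_{t_r},K_r)$.

Since $\tau$ is a stopping time, $X''_\tau$ is the posterior given $\mathcal F_{t_\tau}\vee\sigma(h_{\mathbf T})$. Jensen's inequality gives $V_G(\mathbf T)\le\mathbb E\,G(X''_\tau)$. Optional stopping gives $V_G(\mathcal P)\le\mathbb E\,G(X_{t_\tau})\le V_G(\mathcal P)+D$. By Lemma 2b, no phase is calm with probability at most $\rho$, so

$$V_G(\mathbf T)-V_G(\mathcal P)\le D+2\rho+\sum_r\mathbb E\big[\mathbf 1_{C_r}\big(G(X''_r)-G(X_{t_r})\big)\big]. \tag{9}$$

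We split each summand at $X'_r$. On $C_r$, Lemma 1 and (8) give $X'_r-X_{t_r}\in Z_{t_r}$. Apply Lemma 2a, whose linear term has conditional mean zero. Summing over $r$,

$$\sum_r\mathbb E\big[\mathbf 1_{C_r}\big(G(X'_r)-G(X_{t_r})\big)\big]\le2\,\mathbb E[G(X_N)-G(X_{t_\tau})]+2\rho\le2D+2\rho. \tag{10}$$

At the end of phase $r$, the prompt $\mathbf T$ passes neither test. The recorded spreads are expected increments of the submartingale $G(X_t)$ at distinct steps, so their sum is at most $D$. Conditional Jensen gaps are nonnegative, so we may drop the indicator:

$$\mathbb E\big[\mathbf 1_{C_r}\big(G(X''_r)-G(X'_r)\big)\big]\le\mathbb E[G(X''_r)-G(X'_r)]\le a_kL(D+\gamma w). \tag{11}$$

Since $\rho=\gamma w=\gamma^k$, inequalities (9)–(11) prove (4) with $\Lambda=4+a_kLR$. $\square$

### B.4 Proof of Theorem 1

*Proof.* Start with $\mathcal P_0=\varnothing$, and obtain $\mathcal P_{i+1}$ from $\mathcal P_i$ by Algorithm 1. For any $\mathbf T$ and $G$, put

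$$d_i=V_G(\mathbf T)-V_G(\mathcal P_i)-\Lambda\gamma^k.$$

Inequality (4) says that $d_i\le\Lambda(d_i-d_{i+1})$, or equivalently $d_{i+1}\le(1-1/\Lambda)d_i$. Also $d_0\le2$. After $n=\lceil\Lambda\log(2/\gamma^k)\rceil\lesssim L^4$ stages, we therefore have

$$V_G(\mathbf T)-V_G(\mathcal P_n)\le(\Lambda+1)\gamma^k\lesssim L^3\gamma^k$$

for all $\mathbf T$ and $G$. Moreover, $|\mathcal P_n|\lesssim L^7\gamma^{-(k-1)}$.

Choose $\gamma^k=c\,\epsilon/\log^3(1/\epsilon)$. Then $L^3\gamma^k\lesssim c\log^3(e/c)\,\epsilon$, so (2) holds when $c$ is sufficiently small in terms of $k$. The size is $\lesssim\epsilon^{-(k-1)/k}\log^{10}(1/\epsilon)$. $\square$

### B.5 Proof of Corollary 1

*Proof.* We use the finite form of Le Cam's randomization criterion. Let $\tilde h$ range over randomized functions of $h_{\mathcal P}$ with values in the range of $h_{\mathbf T}$. The largest class-conditional total variation distance between $\tilde h$ and $h_{\mathbf T}$ equals

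$$\max_c\sum_y\mathbb E_{\mathcal D_y}\big[c(\tilde h,y)-c(h_{\mathbf T},y)\big],$$

where $c\ge0$ and $\sum_y\max_oc(o,y)\le1$. This expression is bilinear in $c$ and the kernel defining $\tilde h$, and both range over compact convex sets. Every such $c$ can be written as $\pi_y\ell(o,y)$ for an operating condition $(\pi,\ell)$. By the minimax theorem, the minimum over $\tilde h$ is at most

$$\max_{\pi,\ell}\big[\mathcal L_{\pi,\ell}(\mathcal P)-\mathcal L_{\pi,\ell}(\mathbf T)\big]\le\epsilon.$$

An AUC is the mean of a $[0,1]$-valued function of the outputs on two independent examples. The volume under the ROC surface is such a mean over $k$ independent examples. Apply the simulator independently to each example, and use subadditivity of total variation under products. $\square$

### B.6 Proof of Theorem 2

*Proof.* Let $d=k-1$. For an integer $n\ge1$, put

$$\eta=\frac1{k^2(n+1)},\qquad\mathcal Z=\eta\{-n,\dots,n\}^d,\qquad M=|\mathcal Z|=(2n+1)^d,\qquad v=\frac\eta4e_1.$$

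Use the coordinates $u_i=x_i-1/k$, $i\le d$, on $\Delta$. The input is a uniform pair $(z,\sigma)\in\mathcal Z\times\{\pm1\}$. The label is drawn from the point with coordinates $z+\sigma v$, which lies in $\Delta$ because each coordinate has absolute value at most $k^{-2}$. By symmetry, the label is uniform.

For $B\subset\mathcal Z$, let the prompt $\mathbf T_B$ reveal $z$, and also reveal $\sigma$ when $z\in B$.

Let $F$ be a maximum of finitely many affine functions, each with values in $[-2,1]$ on $\Delta$. Use these functions as actions, and let the loss of $a$ on class $y$ be the value of $(1-a)/3$ at the $y$-th vertex of $\Delta$. Under uniform $\pi$,

$$\mathcal L_{\pi,\ell}(\mathbf T_B)=\mathcal L_{\pi,\ell}(\mathbf T_\varnothing)-\frac1{3M}\sum_{z\in B}j_F(z),\qquad j_F(z):=\frac{F(z+v)+F(z-v)}2-F(z). \tag{12}$$

(a) Take the $M$ prompts $\mathbf T_{\{z\}}$. For a fixed $z$, define

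$$F(z+u)=\max\{u_1,\,-u_1,\,\psi(u)-\eta/2\},\qquad\psi(u)=\max\Big\{u_2,\dots,u_d,\,-\sum_{i=2}^du_i\Big\},$$

with $\psi=0$ when $d=1$. This gives a valid loss with $k+1$ actions.

On the grid line through $z$ in direction $e_1$, we have $F(z+u)=|u_1|$. On every other grid line in that direction, $\psi$ is constant and equals a positive integer multiple of $\eta$. The kinks of $F$ on those lines therefore lie halfway between grid points. Thus $j_F(z)=\eta/4$, and $j_F$ vanishes at every other grid point.

If a portfolio omits $\mathbf T_{\{z\}}$, its output is a function of the output of $\mathbf T_{\mathcal Z\setminus\{z\}}$. By (12), its risk exceeds that of $\mathbf T_{\{z\}}$ by at least

$$\frac\eta{12M}\ge\frac1{12k^2(2n+1)^k}.$$

Choose the largest $n$ for which the right side exceeds $\epsilon$. Then all $M\gtrsim\epsilon^{-(k-1)/k}$ prompts are needed.

(b) For independent uniform subsets $B,B'\subset\mathcal Z$, Hoeffding's inequality gives $\mathbb P(|B\setminus B'|<M/8)\le e^{-M/32}$. By a union bound, there are $\lfloor e^{M/64}\rfloor$ sets such that $|B\setminus B'|\ge M/8$ for every ordered pair of distinct sets. Take the corresponding prompts. For each such $B$, define

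$$F_B(u)=\max_{z\in\mathcal Z,\ s=\pm1}\Big\{2\langle z,u\rangle-|z|^2+s\,\mathbf 1[z\in B]\,\frac\eta4(u_1-z_1)\Big\}.$$

These affine functions take values in $[-1,1]$ on $\Delta$, because $|u|\le1$, $|z|\le1/4$ and $\eta\le1/4$.

Let $u\in[z-v,z+v]$. One of the pieces indexed by $z$ has value at least $|u|^2-\eta^2/16$. For $z'\ne z$ we have $|u-z'|\ge3\eta/4$, so the pieces indexed by $z'$ have value at most

$$|u|^2-|u-z'|^2+\frac\eta4|u-z'|\le|u|^2-\frac{3\eta^2}8.$$

Only the pieces indexed by $z$ attain the maximum on this segment. Hence $j_{F_B}(z)=\mathbf 1[z\in B]\,\eta^2/16$.

By (12), the prompt $\mathbf T_B$ beats every other prompt in the family by at least $\eta^2/384$ on this loss. Choose the largest $n$ for which $\eta^2/384>\epsilon$. Then every prompt in the family must be stored, and $M\gtrsim\epsilon^{-(k-1)/2}$. $\square$
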